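\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{A Coding Theorem for Entropy Production on Causal Networks of Finite Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which rates of entropy production $n$ systems can realize simultaneously when they are wired by a given directed graph. The systems are finite, initially independent, externally clocked and updated one at a time. The links are noiseless and have finite bandwidth, while memory and local operations are unlimited. We prove a coding theorem that reduces the region of achievable rates exactly to a communication problem. A fluctuation theorem yields one second law for each set of systems, whose bound is the cheapest cut of the feedback loops that join the set to the rest. On every graph these laws describe the region up to a factor $O(\log n\log\log n)$. They are exact for rings, for reciprocal networks, and for reversible entropy transport between two systems of any network. On some graphs, demons that mix their records deliver of order $\log n/\log\log n$ times the power of any collection of independent Szilard engines. In general, membership in the region is undecidable, and an optimal operating point can be irreversible.
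\end{abstract}

\maketitle

\textit{Introduction.}---A system under feedback control can have a negative entropy production $\sigma$, provided that the deficit is covered by information~\cite{SU,Review}. Ito and Sagawa~\cite{IS} extended this principle to causal (Bayesian) networks. For one system in such a network they proved
\begin{equation}
\langle\sigma\rangle\geq\langle I_{\rm fin}\rangle-\langle I_{\rm ini}\rangle-\sum_l\langle I^l_{\rm tr}\rangle ,
\label{IS}
\end{equation}
where $I_{\rm ini}$ and $I_{\rm fin}$ are its initial and final correlations with the other systems, and $I^l_{\rm tr}$ is the transfer entropy into them. They later compared this bound with Shannon's channel coding theorem~\cite{IS2}.

Shannon's theorem, however, also states that every rate below the bound can be attained. Later work on networks has supplied sharper and more numerous inequalities for a given process~\cite{Flow,Multi,Backward,Wolpert}, while attainability has been studied for a single engine or agent~\cite{Single,Fiderer}. We know of no result that says which entropy productions the systems of a given network can have \emph{simultaneously}, when every demon and every relay is charged for its own heat.

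In this Letter we address that question for clocked finite systems with unlimited local resources, joined by noiseless links of finite bandwidth. We prove an exact coding theorem. We also derive a family of second laws from the feedback loops of the graph, and show that it is complete up to a factor $O(\log n\log\log n)$ on every network of $n$ systems. The factor is one in several basic cases, whereas no algorithm can decide the exact region in general.

Several tools come from network coding. Cycle cuts and cycle packings are known to bound guessing numbers and unicast rates~\cite{Riis,GNS,SAD}, and Seymour's theorem~\cite{Seymour} has been used to compare the two~\cite{SAD}. Those problems involve no heat. Here every record must eventually be erased, and the erasure competes with the measurement for the same links.

\textit{Networks of finite bandwidth.}---A Bayesian network (BN) is a finite ordered set $\mathcal A$ of finite random variables with $p(\mathcal A)=\prod_a p(a|{\rm pa}(a))$, where the parents ${\rm pa}(a)$ precede $a$. As in Ref.~\cite{IS}, a system is a chain $x_1\to\cdots\to x_N$ of nodes, and $\mathcal B^{k+1}={\rm pa}(x_{k+1})\setminus\{x_k\}$ contains no state of that system. Different systems are disjoint.

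Let $G=(V,E)$ be a directed graph without self-loops, whose $n\geq2$ vertices are systems. Each link $e$ has a bandwidth $c_e>0$. A \emph{process on $G$} starts from independent states and consists of a fixed finite sequence of steps. In each step one system $v$ is updated, after reading finitely many \emph{signals}. A signal $j$ on the link $u\to v$ is a node of the BN that is a function of the current state of $u$, with values in an alphabet of size $q_j$. The process \emph{fits in time $t>0$} if
\begin{equation}
\sum_{j\ {\rm on}\ e}\ln q_j\leq t\,c_e\qquad\text{for all }e\in E .
\label{fit}
\end{equation}
The state spaces, the number of steps and the transition probabilities of each step are arbitrary. Thus local operations may be quasistatic, and communication is the only scarce resource.

\textit{Entropy production and information.}---We adopt the usual definition~\cite{Seifert,IS}
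\begin{equation}
\sigma_v=\ln\frac{p(x_1)}{p(x_N)}+\sum_k\ln\frac{p(x_{k+1}|x_k,\mathcal B^{k+1})}{p_B(x_k|x_{k+1},\mathcal B^{k+1})},
\label{sigma}
\end{equation}
where the $x_k$ are the states of $v$ and $p_B$ is a normalized backward transition probability. Each term of the sum is an entropy change $\Delta s_{\rm bath}$ of the bath. We write $I(a:b|d)=\ln[p(a|b,d)/p(a|d)]$, and $H$ denotes Shannon entropy. For any vector $s$ we write $s(S)=\sum_{v\in S}s_v$.

The \emph{entropy production region} $\mathcal R(c)\subseteq\mathbb R^V$ is the closure of the set of finite vectors $(\langle\sigma_v\rangle/t)_{v\in V}$, over all $t$ and all processes that fit in time $t$. Negative entries belong to information engines. We call $s$ \emph{reversible} if $s(V)=0$.

\textit{Main result.}---We begin with the bounds. In any BN, choose a set $S$ of systems and a set $\mathcal F$ of nodes outside them. Let $\mathcal F_{<f}$ be the part of $\mathcal F$ that precedes $f$. The \emph{hybrid graph} is obtained by reassigning parents. A node $f\in\mathcal F$ gets the parents $\mathcal F_{<f}$. In each system of $S$, the state $x_N$ gets the parents $\mathcal F$, and $x_k$ with $k<N$ gets $\{x_{k+1}\}\cup\mathcal B^{k+1}$. All other nodes keep their parents. Define
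\begin{align}
\Theta={}&\sum_{v\in S}\left[I(x_N:\mathcal F)-I(x_1:{\rm pa}(x_1))\right]\nonumber\\
&-\sum_{f\in\mathcal F}I(f:{\rm pa}(f)|\mathcal F_{<f}).
\label{Theta}
\end{align}
We say that a set $F$ of links of $G$ \emph{cuts} $S$ if it meets every directed cycle that visits both $S$ and $V\setminus S$. The \emph{loop capacity} $\tau(S)$ is the minimum of $c(F)$ over such $F$.

\textbf{Theorem 1 (Loop fluctuation theorem).} \textit{(a) In any BN whose hybrid graph is acyclic,}
\begin{equation}
\langle\exp[-\sigma(S)+\Theta]\rangle\leq1,
\label{FT}
\end{equation}
\textit{with equality if $p(\mathcal A)$ is everywhere positive. (b) For a process on $G$, this applies whenever $\mathcal F$ consists of the signals on a set of links that cuts $S$. Consequently every $s\in\mathcal R(c)$ obeys}
\begin{equation}
s(S)\geq-\tau(S)\qquad\text{for all }S\subseteq V .
\label{loop}
\end{equation}

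Inequality (\ref{IS}) follows by taking for $S$ one system, and for $\mathcal F$ all other nodes that precede its final state. The gain is that a loop may be cut anywhere, and that one cut serves all the engines on it. We call Eq.~(\ref{loop}) the \emph{loop laws}, and denote the polyhedron that they define by $\mathcal L(c)$. The case $S=V$ is the ordinary second law.

We turn to attainability. A \emph{slot} $j$ is a link together with an alphabet $\mathbb Z_{q_j}$. A \emph{protocol} $P$ visits finitely many slots in a fixed order. At slot $j$, the tail of the link draws a symbol $m_j$ and sends it to the head. The probability of $m_j$ depends only on the symbols that the sender has sent or received so far. Let $P_v(m)$ be the product of these probabilities over the slots sent by $v$, so that $P(m)=\prod_vP_v(m)$.

A \emph{code} is a pair $(P,P')$ of protocols on the same slots, with unrelated orders, such that $P'(m)>0$ whenever $P(m)>0$. It fits in time $t$ if its slots obey Eq.~(\ref{fit}). Physically, $P$ will write the records, and $P'$ run in reverse will erase them. Each slot is nevertheless counted only once.

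\textbf{Theorem 2 (Coding theorem).} \textit{$\mathcal R(c)$ is the closure of the set of vectors $s$ for which some code, fitting in some time $t$, satisfies}
\begin{equation}
t\,s_v\geq\left\langle\ln\frac{P_v(m)}{P'_v(m)}\right\rangle_{\!P}\qquad\text{for all }v .
\label{code}
\end{equation}
\textit{Every point of $\mathcal R(c)$ is approached by cyclic processes, in which each system starts and ends in a blank state.}

The simplest code is a \emph{Szilard loop}. Take a directed cycle $C$ with one slot of size $q$ on each link, and two systems $u\neq v$ on it. In $P$, system $u$ draws a uniform symbol, which is copied around $C$. In $P'$, system $v$ does so. The right-hand side of Eq.~(\ref{code}) is $(\mathbf 1_v-\mathbf 1_u)\ln q$, where $\mathbf 1_v$ is a unit vector.

Let $\mathcal R_0(c)$ consist of the vectors $s\geq\sum\lambda_{Cuv}(\mathbf 1_v-\mathbf 1_u)$, where $\lambda_{Cuv}\geq0$ and the total weight of the cycles through each link $e$ is at most $c_e$. Running independent Szilard loops with $q=\lfloor\exp(t\lambda_{Cuv})\rfloor$ and $t\to\infty$ shows that $\mathcal R_0(c)\subseteq\mathcal R(c)$.

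\textbf{Theorem 3 (Approximate completeness).} \textit{For every $G$ and $c$,}
\begin{equation}
\kappa_n^{-1}\mathcal L(c)\subseteq\mathcal R_0(c)\subseteq\mathcal R(c)\subseteq\mathcal L(c),
\label{sandwich}
\end{equation}
\textit{where $\kappa_n=8\ln(2n)\ln\log_2(2n)$.}

Hence any rates that pass the loop laws can be realized at a speed lower by $\kappa_n$. Equation (\ref{sandwich}) remains true if signals may be noisy and $c_e$ instead bounds the transfer entropy rate of link $e$ (see the Supplementary Information).

Suppose that system $v$ is attached to a bath at temperature $T_v$, with $k_B=1$. A cyclic process then delivers the power $-\sum_vT_vs_v$. Let $W$ and $W_0$ be its suprema over $\mathcal R(c)$ and $\mathcal R_0(c)$. The proof of Theorem 3 gives
\begin{equation}
W_0\leq W\leq\int_0^\infty\tau(\{v:T_v>\theta\})\,d\theta\leq\kappa_nW_0 .
\label{power}
\end{equation}

The last theorem limits what any exact description can look like. Part (a) rests on results of Yashfe~\cite{Yashfe} and Mat\'u\v{s}~\cite{Matus} about entropy vectors.

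\textbf{Theorem 4 (Limits of an exact law).} \textit{(a) No algorithm decides whether $s\in\mathcal R(c)$, given $G$, integer bandwidths $c$ and a reversible integer vector $s$. There is a fixed $G$ for which no finite list of linear inequalities in $(c,s)$ describes $\mathcal R(c)$ for all $c$. (b) On a network of 16 systems with unit bandwidths, some $s^*\in\mathcal R(c)$ has $s^*(V)=1$, although no other $s\in\mathcal R(c)$ satisfies $s\leq s^*$.}

In part (b) the network dissipates, yet no system can lower its entropy production unless another raises its own.

\textit{Example 1.}---On a directed ring, $\tau(S)=c_{\min}$ for every proper nonempty $S$. The loop laws become
\begin{equation}
s(V)\geq0,\qquad\sum_v\max(-s_v,0)\leq c_{\min}.
\end{equation}
Szilard loops attain all such vectors, by matching the negative entries with positive ones. So $\mathcal R(c)=\mathcal L(c)$. With equal bandwidths $c$ and even $n$, applying inequality (\ref{IS}) to each system would allow every second one to gain $c$, for a total of $nc/2$. The true total is $c$.

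\textit{Example 2.}---Call a network reciprocal if each link has a reverse link of equal bandwidth. Every two-cycle that leaves $S$ must then be cut, so $\tau(S)$ is the total bandwidth out of $S$. The integral in Eq.~(\ref{power}) becomes the sum of $c_e|T_u-T_v|$ over the two-cycles, which Szilard loops attain. The proof of Theorem 3 then gives $\mathcal R(c)=\mathcal L(c)$. Here the cut used by Ito and Sagawa, applied to every subset, is the complete second law.

\textit{Example 3.}---In an arbitrary network, let $C_{ab}$ be the capacity of a minimum cut from system $a$ to another system $b$. For $w\geq0$ we show in the Supplementary Information that
\begin{equation}
w(\mathbf 1_b-\mathbf 1_a)\in\mathcal R(c)\iff w\leq\min(C_{ab},C_{ba}).
\label{two}
\end{equation}
This is a max-flow min-cut theorem for reversible entropy transport, with no net heat at any relay. It needs coding. With unit links $a\to x$, $b\to x$, $x\to y$, $y\to a$ and $y\to b$, it gives $w=1$, whereas Szilard loops reach only $1/2$.

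\textit{Model of collective work extraction.}---We next show that the advantage of coding is unbounded. A \emph{circuit} is a finite list of variables, each of which has a positive \emph{width} and \emph{reads} some other variables. Certain variables are \emph{sources}. Every source is read by some variable, and every cycle of the reading relation contains a source.

To build a network, give each variable $a$ two systems, its \emph{writer} and its \emph{distributor}. Link the writer to the distributor, and link the distributor to the writer of every variable that reads $a$. All these links have bandwidth equal to the width of $a$.

A \emph{solution} assigns alphabets and functions with the following property. When the sources are independent and uniform, and every other variable is computed from those it reads, each source can be recovered from the variables that it reads. A solution yields a code with one slot per link. In $P$ the source writers draw their symbols. In $P'$ the source distributors draw them, and the source writers act last, by decoding. All other symbols are computed or copied. For a source with $q$ values, Eq.~(\ref{code}) gives $-\ln q$ at its writer and $\ln q$ at its distributor. It gives zero elsewhere.

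We use a construction of Gadouleau and Riis~\cite{GR}. For $l\geq2$, take variables $y_i$ of unit width, with $i\in\mathbb Z_l^l$. Let $y_i$ read $y_{i-\epsilon}$ for all nonzero $\epsilon\in\{0,1\}^l$. The sources are the $y_i$ whose index has a zero coordinate. The other variables form no cycle, because the coordinate sum increases along their links.

Consider the binary checks $\sum_{\epsilon\in\{0,1\}^l}y_{i-\epsilon}=0$. Their matrix is the $l$th tensor power of an $l\times l$ matrix of rank $l-1$. Its kernel has dimension $l^l-(l-1)^l$, which is the number of sources. The sources determine the other variables, so every assignment of the sources extends to the kernel. The checks therefore give a solution.

Make the source writers hotter than all other systems by $\Delta T$. Then $W\geq(1-1/e)\,l^l\Delta T$, and this power is delivered reversibly. Every cycle uses at least $l$ of the $l^l$ links from writers to distributors, so $W_0\leq l^{l-1}\Delta T$. With $n=2l^l$ we obtain
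\begin{equation}
\frac{W}{W_0}\geq\left(1-\frac1e\right)l\sim\left(1-\frac1e\right)\frac{\ln n}{\ln\ln n}.
\end{equation}
Together with Eq.~(\ref{power}), this fixes the largest collective advantage up to a factor $O((\log\log n)^2)$.

\textit{Derivation of the main result.}---We prove Theorem 1(a) and the attainability half of Theorem 2 here. All other proofs are in the Supplementary Information.

In a BN we have $p(f|{\rm pa}(f),\mathcal F_{<f})=p(f|{\rm pa}(f))$. On the support of $p$, Eqs.~(\ref{sigma}) and (\ref{Theta}) therefore give
\begin{align}
p(\mathcal A)&e^{-\sigma(S)+\Theta}=\prod_{f\in\mathcal F}p(f|\mathcal F_{<f})\prod_{{\rm other}\ a}p(a|{\rm pa}(a))\nonumber\\
&\times\prod_{v\in S}\Big[p(x_N|\mathcal F)\prod_kp_B(x_k|x_{k+1},\mathcal B^{k+1})\Big].
\end{align}
Extend the conditional probabilities arbitrarily to null events. The right-hand side is then a BN on the hybrid graph, and so it sums to one. Summing over the support of $p$ proves Eq.~(\ref{FT}).

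To realize a code we need three standard operations~\cite{Review}. A permutation of the states of a system, possibly controlled by a signal, has $\Delta s_{\rm bath}=0$. \emph{Filling} a blank register with a symbol $a$ drawn from $\pi$ has $\Delta s_{\rm bath}=\ln\pi(a)$. The time reverse of filling from $\pi'$ \emph{resets} a register from $a$ to $0$, with $\Delta s_{\rm bath}=-\ln\pi'(a)$. Both $\pi$ and $\pi'$ may depend on the other registers of the same system.

Let the code have $L$ slots, and let $\alpha_j,\alpha'_j\in\{1,\dots,L\}$ be the positions of slot $j$ in $P$ and $P'$. We process $B$ independent records $m^1,\dots,m^B$. The sender and the receiver of slot $j$ each have a register for $m^b_j$. For $b\notin\{1,\dots,B\}$ we set $m_j^b=0$ and skip its filling and resetting. The symbol $m^b_j$ is written in round $b+\alpha_j$ and erased in round $b+2L+1-\alpha'_j$.

In each round, slot $j$ thus has one record $b$ to write and an older record $b'$ to erase. We do both at once.
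\begin{enumerate}
\item The sender fills $m^b_j$, using its probability in $P$.
\item The receiver reads the single signal $m^b_j-m^{b'}_j$ and adds it to its copy of $m^{b'}_j$. It then swaps this register with its blank register for $m^b_j$.
\item The sender resets $m^{b'}_j$, using its probability in $P'$.
\end{enumerate}
The second step is a permutation. It performs Bennett's uncomputation~\cite{Bennett} of an old copy with the same signal that creates a new one.

Each record is written completely in the order of $P$, and is then erased in the reverse order of $P'$. The symbols on which the first and third steps depend are therefore present when needed. After $B+2L$ rounds all registers are blank, and
\begin{equation}
\sigma_v=\sum_{b=1}^B\ln\frac{P_v(m^b)}{P'_v(m^b)},\qquad m^b\sim P .
\end{equation}
The process fits in time $(B+2L)t$. Letting $B\to\infty$ attains equality in Eq.~(\ref{code}). Any surplus can be added by resetting an already blank register with $\pi'(0)<1$.

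\textit{Conclusion.}---For clocked networks whose only limit is bandwidth, the feedback loops determine all achievable entropy productions up to a factor $O(\log n\log\log n)$, and a coding theorem describes them exactly. Membership in $\mathcal L(c)$ is decidable, so Theorem 4 shows that the loop laws are not always exact. We have not determined whether they are always within a constant factor of $\mathcal R(c)$. Our constructions also leave open the additional cost of autonomous operation and of finite local speed.

\begin{thebibliography}{99}
\bibitem{SU} T. Sagawa and M. Ueda, Phys. Rev. Lett. \textbf{104}, 090602 (2010); \textbf{109}, 180602 (2012).
\bibitem{Review} J. M. R. Parrondo, J. M. Horowitz, and T. Sagawa, Nat. Phys. \textbf{11}, 131 (2015).
\bibitem{IS} S. Ito and T. Sagawa, Phys. Rev. Lett. \textbf{111}, 180603 (2013).
\bibitem{IS2} S. Ito and T. Sagawa, Nat. Commun. \textbf{6}, 7498 (2015).
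\bibitem{Flow} J. M. Horowitz and M. Esposito, Phys. Rev. X \textbf{4}, 031015 (2014); D. Hartich, A. C. Barato, and U. Seifert, J. Stat. Mech. (2014) P02016.
\bibitem{Multi} J. M. Horowitz, J. Stat. Mech. (2015) P03006.
\bibitem{Backward} S. Ito, Sci. Rep. \textbf{6}, 36831 (2016); G. E. Crooks and S. Still, EPL \textbf{125}, 40005 (2019).
\bibitem{Wolpert} D. H. Wolpert, Phys. Rev. Lett. \textbf{125}, 200602 (2020); arXiv:2001.02205.
\bibitem{Single} J. M. Horowitz and J. M. R. Parrondo, EPL \textbf{95}, 10005 (2011); H. Sandberg, J.-C. Delvenne, N. J. Newton, and S. K. Mitter, Phys. Rev. E \textbf{90}, 042119 (2014); D. A. Vinkler, H. H. Permuter, and N. Merhav, J. Stat. Mech. (2016) 043403.
\bibitem{Fiderer} L. J. Fiderer, P. C. Barth, I. D. Smith, and H. J. Briegel, arXiv:2504.06209.
\bibitem{Riis} S. Riis, Electron. J. Combin. \textbf{14}, R44 (2007).
\bibitem{GNS} S. U. Kamath, D. N. C. Tse, and V. Anantharam, in \textit{Proc. NetCod} (2011).
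\bibitem{SAD} M. A. R. Chaudhry, Z. Asad, A. Sprintson, and M. Langberg, in \textit{Proc. IEEE ISIT} (2011), p. 244; K. Shanmugam, M. Asteris, and A. G. Dimakis, arXiv:1504.05294.
\bibitem{Seymour} P. D. Seymour, Combinatorica \textbf{15}, 281 (1995).
\bibitem{Seifert} U. Seifert, Rep. Prog. Phys. \textbf{75}, 126001 (2012).
\bibitem{Yashfe} G. Yashfe, arXiv:2509.06302, Theorem 1.
\bibitem{Matus} F. Mat\'u\v{s}, in \textit{Proc. IEEE ISIT} (2007), p. 41.
\bibitem{GR} M. Gadouleau and S. Riis, IEEE Trans. Inf. Theory \textbf{57}, 6703 (2011).
\bibitem{Bennett} C. H. Bennett, IBM J. Res. Dev. \textbf{17}, 525 (1973).
\bibitem{ENRS} G. Even, J. Naor, S. Rao, and B. Schieber, J. ACM \textbf{47}, 585 (2000).
\bibitem{KM} R. Koetter and M. M\'edard, IEEE/ACM Trans. Netw. \textbf{11}, 782 (2003).
\bibitem{WCK} Y. Wu, P. A. Chou, and S.-Y. Kung, in \textit{Proc. CISS} (2005).
\bibitem{ZY} Z. Zhang and R. W. Yeung, IEEE Trans. Inf. Theory \textbf{43}, 1982 (1997).
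\bibitem{CG} T. Chan and A. Grant, IEEE Trans. Inf. Theory \textbf{54}, 4470 (2008).
\bibitem{DZ} R. Dougherty and K. Zeger, IEEE Trans. Inf. Theory \textbf{52}, 5067 (2006).
\bibitem{CY} T. H. Chan and R. W. Yeung, IEEE Trans. Inf. Theory \textbf{48}, 1992 (2002).
\end{thebibliography}

\widetext
\appendix
\section{SUPPLEMENTARY INFORMATION}

\section{A: The loop laws}

\textit{Proof of Theorem 1(b).} Let $F$ cut $S$. A strongly connected component of $G-F$ lies either inside $S$ or outside it. Otherwise it would contain a link between $S$ and its complement, and that link would lie on a cycle avoiding $F$.

Suppose that the hybrid graph has a cycle. The cycle avoids $\mathcal F$, because the parents of a node of $\mathcal F$ are earlier nodes of $\mathcal F$. It passes between systems only along links of $G-F$, so it stays in one component. If that component lies outside $S$, the cycle belongs to the original BN, which is impossible.

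If the component lies inside $S$, stamp each state with the number of the step that overwrites it, using $\infty$ for final states. Stamp a signal read in step $k$ with $k+1/2$. The parent of this signal has stamp at least $k+1$, since the sender is not updated in step $k$. Its child in the hybrid graph is the state of the receiver before step $k$, which has stamp $k$. The edges within a system point backward in time. Thus the stamps strictly decrease along the cycle, a contradiction.

The initial states have no parents, and $\langle I(x_N:\mathcal F)\rangle\geq0$. Equation (\ref{FT}) and Jensen's inequality give
\begin{equation}
-\langle\sigma(S)\rangle\leq H(\mathcal F)-\sum_{f\in\mathcal F}H(f|{\rm pa}(f))\leq\sum_{e\in F}\Big[H(\mathcal F_e)-\sum_{f\in\mathcal F_e}H(f|{\rm pa}(f))\Big],
\end{equation}
where $\mathcal F_e$ is the set of signals on $e$. Each bracket is at most $tc_e$ by Eq.~(\ref{fit}). $\Box$

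The bracket is the transfer entropy from the sender into the signals of link $e$. The proof did not use that signals are deterministic. If they may be noisy, and Eq.~(\ref{fit}) is replaced by the condition that each bracket be at most $tc_e$, the resulting region lies between $\mathcal R(c)$ and $\mathcal L(c)$. Theorem 3 and Examples 1--3 therefore hold for it as well.

\section{B: Converse of the coding theorem}

\textit{Proof.} Take a process with finite $\langle\sigma_v\rangle$, and use its signals $m$ as slots. Let $\xi_v$ be the trajectory of $v$. Let $\chi_v(\xi_v,m)$ be the indicator that the signals sent by $v$ agree with $\xi_v$. Define
\begin{equation}
w_v=\chi_v\,p(x_1)\prod_kp(x_{k+1}|x_k,\mathcal B^{k+1}),\qquad
w'_v=\chi_v\,p(x_N)\prod_kp_B(x_k|x_{k+1},\mathcal B^{k+1}),
\end{equation}
and put $P_v(m)=\sum_{\xi_v}w_v$ and $P'_v(m)=\sum_{\xi_v}w'_v$.

For fixed incoming signals, $w_v$ is the law of a Markov chain together with its outputs. The law of the outputs up to any time does not depend on later inputs. By the chain rule, $P_v$ is thus a product of probabilities of single outputs, each conditioned on the earlier inputs and outputs of $v$. So the $P_v$ define a protocol in temporal order. In the same way the $P'_v$ define a protocol in the reverse order.

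The joint law of the process is $\prod_vw_v$. Hence $m\sim P$, and given $m$ the trajectory $\xi_v$ has law $w_v/P_v$. Since $\sigma_v=\ln(w_v/w'_v)$, we get $\langle e^{-\sigma_v}|m\rangle\leq P'_v(m)/P_v(m)$. Jensen's inequality gives $\langle\sigma_v\rangle\geq\langle\ln(P_v/P'_v)\rangle_P$. Finiteness forces $P'>0$ on the support of $P$. The code fits in the same time as the process. With the construction in the main text, this proves Theorem 2. $\Box$

The same summation shows that a protocol may use private random choices.

\section{C: Approximate completeness}

Fix $T\geq0$ and put $S_\theta=\{v:T_v>\theta\}$. Let ${\rm osc}(K)$ be the difference between the largest and smallest values of $T$ on a set or cycle $K$. The following lemma adapts the region-growing method of Seymour~\cite{Seymour}, in the recursive form of Ref.~\cite{ENRS}, to all level sets at once.

\textbf{Lemma 1 (Cutting all levels).} \textit{If lengths $\ell_e\geq0$ satisfy $\ell(C)\geq{\rm osc}(C)$ for every directed cycle $C$, then}
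\begin{equation}
\int_0^\infty\tau(S_\theta)\,d\theta\leq\kappa_n\sum_ec_e\ell_e .
\end{equation}

\textit{Proof.} If $\ell=0$, then $T$ is constant on every cycle and the integral vanishes. Otherwise rescale $c$ so that $\sum_ec_e\ell_e=n$. For nonempty $K\subseteq V$, let $\Phi(K)$ be the integral for the subgraph induced by $K$, and put $\mu(K)=|K|+\sum_{e\subseteq K}c_e\ell_e\leq2n$. We prove by induction on $|K|$ that
\begin{equation}
\Phi(K)\leq\gamma\,\mu(K)\ln\mu(K),\qquad\gamma=4\ln\log_2(2n).
\label{ind}
\end{equation}
The case $K=V$ is the lemma.

Put $\Delta={\rm osc}(K)$ and $\mu=\mu(K)$. If $\Delta=0$, then $\Phi(K)=0$, so assume $\Delta>0$. Split $K$ into nonempty parts $A$ and $B$, and let $F$ be the set of links from $A$ to $B$. Every cycle in $K$ that meets both parts uses $F$. Only values of $\theta$ in an interval of length $\Delta$ contribute to $\Phi(K)$. Therefore
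\begin{equation}
\Phi(K)\leq\Delta\,c(F)+\Phi(A)+\Phi(B).
\label{split}
\end{equation}
If $K$ is not strongly connected, some split has $F=\emptyset$. Then Eq.~(\ref{ind}) follows from $\mu(A)+\mu(B)\leq\mu$.

Now let $K$ be strongly connected. A closed walk decomposes into cycles with connected union, so its length is at least the oscillation of $T$ along it. Hence the distance in $K$ from a hottest to a coldest vertex, or the distance back, is at least $\Delta/2$. Let $d(v)$ be the distance from the starting vertex of this pair.

Distribute the mass $\mu$ on the half-line as follows. Each vertex $v$ puts mass one at $d(v)$. Each link $e=(u\to v)$ spreads the mass $c_e\ell_e$ uniformly between $d(u)$ and $d(v)$, as a point mass if they coincide. Let $x(r)$ be the fraction of the mass in $[0,r]$.

For $0\leq r<\Delta/2$, take $A_r=\{d\leq r\}$ and $B_r=\{d>r\}$, with cut $F_r$. Then
\begin{equation}
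1\leq\mu(A_r)\leq x(r)\mu,\qquad1\leq\mu(B_r)\leq[1-x(r)]\mu .
\end{equation}
Since $d(v)-d(u)\leq\ell_e$, we also have $c(F_r)\leq\mu x'(r)$ for almost all $r$. Write $h_2(x)=-x\ln x-(1-x)\ln(1-x)$. As $x(r)$ is nondecreasing,
\begin{equation}
\int_0^{\Delta/2}\frac{c(F_r)}{\mu h_2(x(r))}\,dr\leq\int_{1/\mu}^{1-1/\mu}\frac{dx}{h_2(x)}\leq2\int_{1/\mu}^{1/2}\frac{dx}{x\ln(1/x)}=2\ln\log_2\mu\leq\frac\gamma2 .
\end{equation}
So some $r$ has $\Delta\,c(F_r)\leq\gamma\mu h_2(x)$, with $x=x(r)$. Equation (\ref{split}) and the induction hypothesis give
\begin{equation}
\Phi(K)\leq\gamma\mu\left\{h_2(x)+x\ln(x\mu)+(1-x)\ln[(1-x)\mu]\right\}=\gamma\mu\ln\mu .\qquad\Box
\end{equation}

\textit{Proof of Theorem 3.} The power $W_0$ is the maximum of $\sum_C\lambda_C\,{\rm osc}(C)$ over cycle weights that respect the bandwidths. By linear programming duality, it equals $\sum_ec_e\ell_e$ for some lengths as in Lemma 1. Every $s\in\mathcal L(c)$ therefore satisfies
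\begin{equation}
-\sum_vT_vs_v=-\int_0^\infty s(S_\theta)\,d\theta\leq\int_0^\infty\tau(S_\theta)\,d\theta\leq\kappa_nW_0 .
\end{equation}
This proves Eq.~(\ref{power}). The polyhedron $\mathcal R_0(c)$ is closed under increasing any entry, so it is the intersection of the half-spaces $-\sum_vT_vs_v\leq W_0(T)$ with $T\geq0$. Hence it contains $s/\kappa_n$. The other two inclusions have been proved already. $\Box$

\section{D: Transport between two systems}

\textit{Proof of Eq.~(\ref{two}).} Let $S$ contain $a$ but not $b$. The links leaving $S$ cut $S$, and so do the links entering it. Thus Eq.~(\ref{loop}) gives $w\leq\min(C_{ab},C_{ba})$.

For attainability it suffices to treat $w=\min(C_{ab},C_{ba})$, since $t$ can be increased. Approximate the bandwidths from below by rationals, rescale, and split the links into parallel unit links. By Menger's theorem there are then $k=\min(C_{ab},C_{ba})$ link-disjoint paths from $a$ to $b$, and also $k$ from $b$ to $a$. The two families may overlap.

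We first build an \emph{exchange}, by generic linear coding~\cite{KM} and the cancellation of one's own message~\cite{WCK}. Systems $a$ and $b$ hold $\alpha,\beta\in\mathbb F^{kM}$, respectively, where $\mathbb F$ is a finite field of characteristic two. For $M+n$ ticks, each unit link carries one field element. This element is a linear combination of everything that its sender has received in earlier ticks, and of the sender's own input if it has one. Then $b$ receives $D\alpha+D'\beta$, where the entries of $D$ and $D'$ are polynomials in the coefficients.

Routing along the first family of paths shows that some $kM\times kM$ minor of $D$ is a nonzero polynomial. The same holds in the opposite direction. For large $\mathbb F$, one choice of coefficients makes both minors nonzero. Since $b$ knows $\beta$, it can recover $\alpha$, and likewise $a$ can recover $\beta$.

Now take $J+1$ exchanges, and let the $i$th have inputs $(\alpha,\beta)=(\omega_i,\omega_{i-1})$. Here $\omega_1,\dots,\omega_J$ are independent and uniform, and $\omega_0=\omega_{J+1}=0$. The protocol $P$ runs the exchanges with increasing $i$: system $a$ draws each new $\omega_i$, and $b$ returns the word that it has just learned. The protocol $P'$ runs them with decreasing $i$: system $b$ draws each new $\omega_{i-1}$, and $a$ returns the word that it has just learned.

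Both protocols give the uniform law on the same $|\mathbb F|^{kMJ}$ records. Only $a$ is random in $P$, and only $b$ is random in $P'$. The code fits in time $(J+1)(M+n)\ln|\mathbb F|$. Theorem 2 gives $w=kMJ/[(J+1)(M+n)]$, which tends to $k$. $\Box$

\section{E: Circuits at full power}

Consider the network of a circuit. Suppose that $s\in\mathcal R(c)$ is at most minus the width at every source writer. By Theorem 2 there is a sequence of codes satisfying Eq.~(\ref{code}) up to $o(t)$. Here and below, $o(t)$ denotes a quantity whose ratio to $t$ tends to zero along this sequence.

All entropies refer to $P$. We identify each variable with the list of symbols that its writer sends. We represent every system other than the source writers as a deterministic function of its past inputs and of a private finite seed $\rho_v$. The seeds are independent, and $\rho$ denotes all of them.

\textbf{Lemma 2 (Rigidity).} \textit{(i) Each variable has entropy at most $t$ times its width. A variable that is not a source is a function of the variables it reads, the seeds of their distributors, and the seed of its own writer. (ii) $H({\rm sources}|\rho)\geq t\Omega-o(t)$, where $\Omega$ is the total width of the sources. (iii) Each source has entropy $o(t)$ given the symbols that its writer receives.}

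\textit{Proof.} Part (i) is immediate. Put $\eta_v=\langle-\ln P_v\rangle$ and $\eta'_v=\langle-\ln P'_v\rangle\geq0$, and let sums run over the source writers. At any slot, $\rho$ and the earlier source symbols determine all earlier symbols. The chain rule therefore gives $\sum\eta_v=H({\rm sources}|\rho)\leq t\Omega$. By hypothesis, $\sum(\eta_v-\eta'_v)\geq t\Omega-o(t)$. This proves (ii), and also $\eta'_v=o(t)$ at each source writer. Finally, $P'_v$ is a conditional distribution of the outputs of $v$ given its inputs. By Gibbs' inequality, $\eta'_v$ bounds the entropy in (iii). $\Box$

By (i) and (ii), any two disjoint collections of sources and seeds have mutual information $o(t)$.

\section{F: Undecidability}

Let $\Gamma_k$ be the closure of the set of entropy vectors $(H(Z_A))_A$ of finite random variables $Z_1,\dots,Z_k$, where $A$ runs over the nonempty subsets of $\{1,\dots,k\}$. We use three known facts.
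\begin{enumerate}
\item $\Gamma_k$ is a convex cone~\cite{ZY}.
\item $\Gamma_4$ is not polyhedral~\cite{Matus}.
\item No algorithm decides, given $k$ and an integer vector $h$, whether $h\in\Gamma_k$~\cite{Yashfe}.
\end{enumerate}
Chan and Grant~\cite{CG} encoded entropy vectors in communication networks, and the masking device below is related to that of Dougherty and Zeger~\cite{DZ}.

Given positive numbers $h_A$, put $\Lambda=2\sum_Ah_A$. Our circuit has a source $z$ of width $\Lambda$, and variables $b_A$ of width $h_A$ that read $z$. It also has one \emph{stage} for each pair $\emptyset\neq A\subseteq B$. The stages are arranged in series. The input of the first stage is $z$, and $z$ reads the output of the last. Stage $(A,B)$ has its own copies of the following variables.
\begin{itemize}
\item A variable $r$ of width $\Lambda-h_A$ reads the input.
\item Variables $g_1,a_1,g_2,a_2$ and sources $z_1,z_2$ have width $h_A$. The variable $g_1$ reads the input and $z_1$. The variable $g_2$ reads $a_1$ and $z_2$. Each $a_i$ reads $g_i$ and $z_i$.
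\item The source $z_i$ reads $g_i$ and $Y_i$, where $Y_1=(b_{\{j\}})_{j\in A}$ and $Y_2=b_B$.
\end{itemize}
The output of the stage is $(r,a_2)$. Let $s(h)$ equal minus the width at each source writer, plus the width at each source distributor, and zero elsewhere. The graph depends only on $k$, and both $c(h)$ and $s(h)$ are linear in $h$.

\textbf{Lemma 3 (Entropy vectors as heat patterns).} \textit{For positive $h$, we have $s(h)\in\mathcal R(c(h))$ if and only if $h\in\Gamma_k$.}

\textit{Proof.} Let $h\in\Gamma_k$. Choose a rational distribution whose entropy vector is close to $h$. As in Ref.~\cite{CY}, let $\zeta$ be uniform on the sequences of a large length $t$ that have exactly this empirical distribution. Let $z$ consist of $\zeta$ and uniform padding, with $H(z)/t$ close to $\Lambda$. Let $b_A$ be the projection of $\zeta$ on the components in $A$. By permutation symmetry the fibers of $z\mapsto b_A$ have equal size, and $H(b_A)/t$ is close to $h_A$.

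In stage $(A,B)$, let $r$ be the position of $z$ in its fiber. Identify the alphabet of $b_A$ with a cyclic group, and put $g_i=b_A+z_i$ and $a_i=g_i-z_i$. The output determines $z$, and each $Y_i$ determines $b_A$. So this is a solution. Its entropies divided by $t$ approach the widths, which are all positive. Theorem 2 gives $s(h)\in\mathcal R(c(h))$.

Conversely, let $s(h)\in\mathcal R(c(h))$. Along a subsequence, the bounded vectors $H(\cdot|\rho)/t$ on sets of variables converge to a vector $\hat H$. By fact 1, $\hat H$ is a limit of entropy vectors, so it obeys the basic entropy inequalities. In the rest of the proof, dependence and independence refer to $\hat H$. By Lemma 2, the sources are independent and have entropies equal to their widths. Every variable, including each source, is a function of those it reads.

Fix a stage and $i\in\{1,2\}$. The pair $(r,a_i)$ and the sources used later in the series determine the last output, and hence $z$. Those later sources are independent of $(z,r,a_i)$. So $(r,a_i)$ alone determines $z$. Its total width is $\Lambda=\hat H(z)$. Therefore $a_i$ is a function of $z$, and $\hat H(a_i)=h_A$.

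It follows that $z_2$ is independent of $(a_1,a_2)$, so $\hat H(a_2|a_1)=\hat H(a_2|a_1,z_2)=0$. Next, $(g_i,Y_i)$ determines $z_i$ and then $a_i$. Also $z_i$ is independent of $(a_i,Y_i)$, which is a function of $z$. Thus
\begin{equation}
\hat H(a_i|Y_i)+h_A=\hat H(a_i,z_i|Y_i)\leq\hat H(g_i)\leq h_A .
\end{equation}
So $a_2$ is a function of $Y_1$, and also a function of $b_B$.

The first conclusion gives $\hat H((b_{\{j\}})_{j\in A})\geq h_A$. For $A=\{j\}$, the variable $a_2$ exhausts the entropy of $b_{\{j\}}$. Hence $b_{\{j\}}$ is a function of $a_2$, and so of $b_B$, whenever $j\in B$. This gives $\hat H((b_{\{j\}})_{j\in B})\leq h_B$. Thus $h$ is a restriction of $\hat H$, and $h\in\Gamma_k$. $\Box$

\textit{Proof of Theorem 4(a).} Fact 3 remains true for positive vectors. Indeed, if $h_{\{j\}}=0$, we can reject unless $h_{A\cup\{j\}}=h_A$ for all $A$, and then delete $j$. When no such $j$ remains, we can reject if any entry is nonpositive. Lemma 3 now proves undecidability.

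Suppose that finitely many linear inequalities described $\mathcal R(c)$ on the graph with $k=4$. Then $\Gamma_4$ would agree with a polyhedron on the open positive orthant. Both sets are convex and contain a positive vector. Taking closures would make $\Gamma_4$ polyhedral, contrary to fact 2. $\Box$

\section{G: An irreversible optimum}

\textit{Proof of Theorem 4(b).} Take sources $y_0,y_1,y_2,z$ and variables $g_1,\dots,g_4$, all of unit width. Each reads the variables on the right of its equation:
\begin{align}
g_1&=y_0+y_1,& g_2&=y_0+y_2,& g_3&=g_1+y_2,& g_4&=y_1+z,\nonumber\\
y_0&=g_1+g_2-g_3,& y_1&=g_4-z,& y_2&=g_3-g_1,& z&=g_4+g_2-g_3 .
\end{align}
These equations form a solution over $\mathbb Z_2$. Let $P$ be its usual protocol. In $P'$, let the distributors of $g_1,g_2,y_1,y_2,z$ draw uniform bits. Then $g_3$, $g_4$ and $y_0$ are computed and distributed in turn, and the five remaining writers evaluate their equations. Theorem 2 gives a vector $s^*\in\mathcal R(c)$. It equals $-1$ at the four source writers, $+1$ at these five distributors, and zero elsewhere.

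Let $s\in\mathcal R(c)$ satisfy $s\leq s^*$, so that Lemma 2 applies. Let $U$ be the set of four systems that belong to one of the pairs
\begin{equation}
(y_1,g_4),\quad(z,g_4),\quad(y_2,g_3),\quad(y_0,g_1),\quad(y_0,g_2).
\end{equation}
These sets cover $V$, and each has $s^*(U)=0$. To conclude that $s=s^*$, it suffices to prove $s(U)\geq0$ for each.

Let $w$ be the source in $U$. Let $\rho_U$ and $\bar\rho$ be the seeds inside and outside $U$. Let $m_{\rm in}$ be the symbols entering $U$ from outside, and $m_{\rm out}$ all symbols sent by its members. The product $\prod_{v\in U}P'_v$ is a conditional distribution of $m_{\rm out}$ given $m_{\rm in}$, so
\begin{equation}
\eta'(U)\geq H(w|m_{\rm in})+H(m_{\rm out}|w,m_{\rm in}).
\end{equation}

At the writer of $w$, the chain rule gives $\eta_v\leq H(w)$. Moreover, $m_{\rm out}$ is a function of $(w,m_{\rm in},\rho_U)$. The product of the other three $P_v$ is the law of this function when $\rho_U$ has its prior distribution. The true conditional law uses the posterior of $\rho_U$ instead. Monotonicity of relative entropy gives
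\begin{equation}
\eta(U)\leq H(w)+H(m_{\rm out}|w,m_{\rm in})+\langle I(\rho_U:w,m_{\rm in})\rangle .
\end{equation}
Let $Y$ denote the outside variables that the pair reads. Then $m_{\rm in}$ is a function of $(Y,\bar\rho)$. Subtracting the last two inequalities and using $\langle I(\rho_U:w)\rangle=o(t)$, we obtain
\begin{equation}
t\,s(U)\geq-J_U-o(t),\qquad J_U=\langle I(w,\rho_U:Y,\bar\rho)\rangle .
\end{equation}
It remains to show that $J_U=o(t)$.

For the first three pairs, $Y$ is $z$, $(y_1,g_2,g_3)$ and $g_1$, respectively. In each case $Y$ is a function of $\bar\rho$ and the sources other than $w$. Hence $J_U=o(t)$.

For $(y_0,g_1)$ we have $Y=(y_1,g_2,g_3)$. By Lemma 2(iii), $(g_2,g_3,g_4,\bar\rho)$ determines $z$ and then $y_1$, up to entropy $o(t)$. So $H(y_1,z|g_2,g_3,\bar\rho)\leq t+o(t)$. On the other hand, $H(z|y_1,g_2,g_3,\bar\rho)\geq H(z|y_0,y_1,y_2,\rho)\geq t-o(t)$. Therefore
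\begin{equation}
H(y_1|g_2,g_3,\bar\rho)=o(t),
\label{align}
\end{equation}
and $H(Y|\bar\rho)\leq2t+o(t)$. Also, $(Y,y_0,\rho)$ determines $g_1$, and then $y_2$ up to entropy $o(t)$. So $H(Y|y_0,\rho)\geq H(y_1,y_2|y_0,\rho)-o(t)\geq2t-o(t)$. Consequently $J_U=H(Y|\bar\rho)-H(Y|y_0,\rho)+o(t)=o(t)$.

For $(y_0,g_2)$ we have $Y=(y_2,g_1,g_3)$, and $g_3$ is a function of $(y_2,g_1,\bar\rho)$. Thus $J_U\leq t-H(g_1|y_0,y_2,\rho)+o(t)$. Now $(g_1,y_0,y_2,\rho)$ determines $g_2$ and $g_3$. By Eq.~(\ref{align}), it also determines $y_1$ up to entropy $o(t)$. Hence $H(g_1|y_0,y_2,\rho)\geq H(y_1|y_0,y_2,\rho)-o(t)\geq t-o(t)$, and again $J_U=o(t)$. $\Box$

\end{document}
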